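# Compatibility of diffusive and Poissonian measurements and the efficiency threshold for detector-dependent quantum jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when finitely many continuous measurements of a bosonic field can be made jointly. Each measurement combines homodyne detectors and displaced photon counters with constant coefficients, and may suffer loss and dark counts. We prove that a joint measurement of any kind exists if and only if a linear matrix inequality is feasible. It can then be built from beam splitters, homodyne detectors and counters, and it has a quantum filter. We next ask whether the trajectories of an open system can be explained by a pure state that does not depend on the detector. For a finite-dimensional Markovian system whose output channels are all accessible, we prove a dichotomy. Either the given stationary state is a mixture of pure stationary states, or suitable counters with efficiencies $\eta_1,\dots,\eta_k$ exclude every such explanation whenever $\sum_i\eta_i>1$. This threshold is sharp. The test uses one heralding count, announced before the detector is chosen. Without a herald, a two-level atom attains the same threshold in the limit of weak driving. Hence quantum jumps can be shown to depend on the detector at any positive efficiency, improving on an earlier threshold of 37%.

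## 1. Introduction

A quantum filter can be conditioned on several records only if they have a joint probability law. Emzir, Woolley and Petersen [1] asked which combinations of diffusive and Poissonian measurements have such a law. They gave a commutation criterion, extended the filter of Ref. [2] to commuting records, and applied it to a homodyne detector and a photon counter behind a beam splitter.

Lossy detectors, however, are described by positive operator valued measures (POVMs), and these can have a joint measurement without commuting [3]. Such a measurement may use ancillas, nonlinear optics and a quantum memory for the entire field. It is therefore not evident that beam splitters give the best way to obtain several records at once. For finitely many modes, the Gaussian case is treated in Refs. [4, 5], and sufficient conditions based on quasiprobabilities are given in Ref. [6]. Ref. [7] conjectured that $k$ suitably displaced on-off detectors remain incompatible at transmissivity $1/(k-1)$, and checked this numerically for small $k$.

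The same problem underlies a question of Wiseman and Gambetta [8]: are quantum jumps objective, or do they depend on a distant detector? They proposed a steering test on a stationary two-level atom which excludes every objective pure-state model at efficiencies above 58%. Daryanoosh and Wiseman [9] proved that diffusive measurements need more than 50%, and reached 37% with counters on another qubit system. This is the lowest stationary threshold known to us. Ref. [10] obtained a semidefinite necessary condition for diffusive tests, and attained 50% with a weakly excited two-channel qubit.

The purpose of this article is to find the exact conditions in both problems. We describe the $i$th detector by a homodyne gain $F^i$ and positive matrices $Q^i_a$ that give its counting rates. We will show that $k$ detectors have a joint measurement exactly when the following system has a solution:

$$
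Q_{\mathbf a}\ge0,\qquad \sum_{\mathbf a:\,a_i=a}Q_{\mathbf a}=Q^i_a,\qquad
\begin{pmatrix}C&F\\ F^\dagger& I-\sum_{\mathbf a}\underline{Q}_{\mathbf a}\end{pmatrix}\ge0. \tag{1}
$$

Here $F$ stacks the $F^i$. The unknown $C$ is the joint covariance of the homodyne noises, and the unknown $Q_{\mathbf a}$ gives the rate of the coincidence pattern $\mathbf a$. When (1) has no solution, the detectors exclude objective models for some stationary system (Theorem 3.2).

Our other main result, Theorem 3.3, treats every fixed finite-dimensional system with accessible outputs. Unless its stationary state is a mixture of pure stationary states, a heralded test with $k$ counters of efficiency $\eta$ can exclude objective models precisely when $\eta>1/k$. In Section 4 we solve (1) explicitly for homodyne detectors and counters on one channel. We also remove the herald for weakly driven resonance fluorescence, and prove the conjecture of Ref. [7].

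Several ingredients come from earlier work. The link between steering and incompatibility, and the use of local filters, are as in Ref. [11]. Restriction to zero and one photon appears in Refs. [5, 7, 12]. Low-efficiency steering is known for specially prepared states [13, 14], and rank-deficient conditional states were exploited in Refs. [15, 16]. In our setting the state is dictated by the dynamics, and the measurements are optical detectors acting in continuous time.

Throughout, systems are finite dimensional, input fields are in the vacuum state, and $\hbar=1$.

## 2. Preliminaries

### 2.1. Notation

Let $\Gamma_T$ be the symmetric Fock space over $L^2([0,T];\mathbb C^n)$. Its vacuum is $\Phi$, the one-photon vector with wave function $u$ is $|u\rangle$, and $e(u)=\Phi+|u\rangle+\cdots$ is the exponential vector [17]. The standard basis of $\mathbb C^n$ is $\varepsilon_1,\dots,\varepsilon_n$. For $z\in\mathbb C^n$ we put $\hat z=(1,z^\top)^\top$. Matrices of size $1+n$ are indexed by $0,\dots,n$, and $\underline Q$ is the block of $Q$ with indices $1,\dots,n$.

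### 2.2. Open Quantum Systems and Their Detectors

Consider a system on $\mathbb C^d$ with Hamiltonian $H$ and coupling operators $L_1,\dots,L_n$. Put

$$
K=-\mathrm iH-\tfrac12\sum_jL_j^\dagger L_j,\qquad 
\mathcal L\rho=K\rho+\rho K^\dagger+\sum_jL_j\rho L_j^\dagger,\qquad 
L_j(t)=e^{-Kt}L_je^{Kt}.
$$

A state is stationary if $\mathcal L\rho=0$. An initial vector $\psi$ evolves into $V_T\psi\in\mathbb C^d\otimes\Gamma_T$. The amplitude for $q\ge0$ photons at times $t_1<\dots<t_q$ in channels $j_1,\dots,j_q$ is

$$
e^{KT}L_{j_q}(t_q)\cdots L_{j_1}(t_1)\psi. \tag{2}
$$

Formula (2) defines $V_T(K,\mathbf L)$ for arbitrary matrices $K,L_j$. On bounded sets of such matrices, the $q$-photon part has norm at most $c^{q+1}(nT)^{q/2}/\sqrt{q!}$. Hence $V_T$ depends continuously on $(K,\mathbf L)$. For invertible $A$ we have

$$
(A\otimes I)V_T(K,\mathbf L)=V_T(AKA^{-1},A\mathbf LA^{-1})A. \tag{3}
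$$

**Definition 2.1.** A *detector* consists of a complex $m\times n$ matrix $F$ and finitely many positive $(1+n)\times(1+n)$ matrices $Q_a$, $a\in\mathcal A$, with $F^\dagger F+\sum_a\underline Q_a\le I$. We allow $m=0$ and $\mathcal A=\emptyset$. In the coherent state with amplitude $u$, its record has the following law $P_u$. The diffusive part is
$$dY=2\operatorname{Re}(Fu(t))\,dt+dW,$$
with $W$ a standard Wiener process in $\mathbb R^m$. The counts $N_a$ are Poisson processes with rates $\hat u(t)^\dagger Q_a\hat u(t)$. All these processes are independent. The POVM $M$ of the detector is determined by

$$
\langle e(u),M(B)e(u)\rangle=e^{\|u\|^2}P_u(B). \tag{4}
$$

Every detector has an optical realization. Write $\hat z^\dagger Q_a\hat z=\sum_r|b_{ar}+\ell_{ar}z|^2$. The rows of $F$ and the rows $\ell_{ar}$ form a contraction, which is a block of a unitary scattering matrix. Feed the extra inputs with vacuum and homodyne the first $m$ outputs. Displace the output $(a,r)$ by $b_{ar}$, count it, and add the counts over $r$. These measurements act on different ports, so they commute as required in Ref. [1]. Terms with $\ell_{ar}=0$ describe dark counts.

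A measurement has *efficiency* $\eta$ if it is made after every channel has passed a beam splitter of transmissivity $\eta$. The *counter with efficiency $\eta$ and amplitude $\beta$* counts each channel $j$ separately, at rate $\eta|\beta+u_j(t)|^2$.

## 3. Main Results

### 3.1. Compatibility of Multiple Detectors

**Definition 3.1.** POVMs $M^1,\dots,M^k$ are *compatible* if they are the marginals of one POVM on the product of their outcome spaces.

Fix detectors $(F^i,\{Q^i_a\}_{a\in\mathcal A_i})$, $i=1,\dots,k$, where $F^i$ has $m_i$ rows. In (1), $\mathbf a$ ranges over the nonzero elements of $\prod_i(\mathcal A_i\cup\{0\})$, where $0$ means no count. The equality is required for all $i$ and $a\in\mathcal A_i$. The matrix $C$ must be *admissible*, meaning real and symmetric with diagonal blocks $I_{m_1},\dots,I_{m_k}$.

We first state two lemmas.

**Lemma 3.1.** *Consider a sequence of positive $(1+n)\times(1+n)$ matrix-valued measures $G$ of total mass $I$. Let each come with a real random vector $y=(y^1,\dots,y^k)$ and an event $B$. Suppose that each $y^i$ is standard normal in $\mathbb R^{m_i}$ under $G_{00}$, and that $\int y\,dG_{0j}$ is the $j$th column of a fixed matrix $F$. If $G_{00}(B)\to0$ and $\underline G(B)\to Z$, then for some admissible $C$,*
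$$\begin{pmatrix}C&F\\F^\dagger&I-Z\end{pmatrix}\ge0.$$

*Proof.* Put $C'=\int yy^\top dG_{00}$ and $F'_{pj}=\int_{B^c}y_p\,dG_{0j}$. For complex vectors $\xi,z$, let $v=(y^\top\xi,\,1_{B^c}z)$. Then
$$0\le\int v^\dagger\,dG\,v=\xi^\dagger C'\xi+2\operatorname{Re}\xi^\dagger F'z+z^\dagger(I-\underline G(B))z.$$
The matrices $C'$ are admissible and positive, so a subsequence converges. Two applications of the Cauchy–Schwarz inequality, with $\int y_p^4\,dG_{00}=3$, give
$$|F_{pj}-F'_{pj}|^2\le G_{jj}(B)\int_By_p^2\,dG_{00}\le\big(3G_{00}(B)\big)^{1/2}\to0.$$
Passing to the limit proves the claim. ∎

For $0<\delta\le T$, define the orthonormal vectors $\phi_0^\delta=\Phi$ and $\phi_j^\delta=|\delta^{-1/2}1_{[0,\delta]}\varepsilon_j\rangle$, $j=1,\dots,n$.

**Lemma 3.2.** *Suppose that, along a sequence $\delta\to0$, the compressions of $M^1,\dots,M^k$ to the span of $\phi_0^\delta,\dots,\phi_n^\delta$ are compatible. Then (1) has a solution.*

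*Proof.* Let $G$ be a joint POVM of the compressions, written in this basis. Put $y^i=Y^i_\delta/\sqrt\delta$. Let $a_i$ be the label of the first count of detector $i$ in $[0,\delta]$, or $0$ if there is none. We use only these parts of the records.

Take $u=\delta^{-1/2}1_{[0,\delta]}z$ in (4). For an event $B$ concerning one record, the terms of degree at most one in each of $z$ and $\bar z$ add up to $\hat z^\dagger G(B)\hat z$. Under $P_u$, the vector $y^i$ is normal with mean $2\operatorname{Re}(F^iz)$ and covariance $I$. Comparing coefficients shows that $y^i$ is standard normal under $G_{00}$ and that $\int y^i\,dG_{0j}=F^i\varepsilon_j$.

Now put $z=\sqrt\delta\,w$ and $q_a=\hat w^\dagger Q^i_a\hat w$. For $a\in\mathcal A_i$,
$$\delta^{-1}e^{\|u\|^2}P_u(a_i=a)=e^{\delta|w|^2}\,q_a\;\delta^{-1}\!\int_0^\delta e^{-t\sum_bq_b}\,dt.$$
As $\delta\to0$, each Taylor coefficient in $(w,\bar w)$ converges to that of $q_a$. With $D=\operatorname{diag}(\delta^{-1/2},I_n)$, this says that
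$$D\,G(a_i=a)\,D\to Q^i_a.$$

Every pattern $\mathbf a\ne0$ has some $a_i\ne0$. The positive matrices $DG(\mathbf a)D$ are therefore bounded. Along a subsequence they converge to matrices $Q_{\mathbf a}$, which satisfy the first two conditions in (1). For $B=\{\mathbf a\ne0\}$ we obtain $G_{00}(B)=O(\delta)$ and $\underline G(B)\to\sum_{\mathbf a}\underline Q_{\mathbf a}$. Lemma 3.1 gives the third condition. ∎

**Theorem 3.1.** *For finitely many detectors in the sense of Definition 2.1, the following are equivalent.*

*(a) Their POVMs on $\Gamma_T$ are compatible for some $T>0$.*

*(b) The system (1) has a solution.*

*(c) There is a single detector, with records $Y$ and $N_{\mathbf a}$, which realizes the $i$th detector on every time interval through*
$$Y^i=R_iY,\qquad N^i_a=\sum_{\mathbf a:\,a_i=a}N_{\mathbf a},$$
*for constant real matrices $R_i$.*

*Proof.* Lemma 3.2 shows that (a) implies (b), and (c) clearly implies (a).

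Assume (b). Write $C=RR^\top$ with $R$ real and of full column rank. Positivity of the block matrix implies that the range of $F$ lies in that of $C$. Thus $F=RF_0$ for some $F_0$. Given $z$, choose $\xi$ with $R^\top\xi=-F_0z$ and evaluate the block matrix on $(\xi,z)$. This gives
$$F_0^\dagger F_0+\sum_{\mathbf a}\underline Q_{\mathbf a}\le I,$$
so $(F_0,\{Q_{\mathbf a}\})$ is a detector.

The block rows $R_i$ of $R$ satisfy $R_iR_i^\top=I$ and $R_iF_0=F^i$. In every coherent state, $R_iY$ therefore has the law of $Y^i$. For fixed $i$, the sums in (c) run over disjoint sets of patterns. They are independent Poisson processes with the required rates. By (4), the resulting POVM is $M^i$. ∎

**Remark 3.1.** Compatible detectors thus always have a joint filter of the standard form [1, 18]. Put $L_0=I$, $\mathcal J_{\mathbf a}\rho=\sum_{j,l=0}^n(Q_{\mathbf a})_{jl}L_l\rho L_j^\dagger$, and $\mathcal H_p\rho=(F_0\mathbf L)_p\rho+\rho(F_0\mathbf L)_p^\dagger$. The filter is
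$$
\begin{aligned}
d\rho={}&\mathcal L\rho\,dt+\sum_p\big(\mathcal H_p\rho-\rho\operatorname{tr}\mathcal H_p\rho\big)\big(dY_p-\operatorname{tr}\mathcal H_p\rho\,dt\big)\\
&+\sum_{\mathbf a}\Big(\frac{\mathcal J_{\mathbf a}\rho}{\operatorname{tr}\mathcal J_{\mathbf a}\rho}-\rho\Big)\big(dN_{\mathbf a}-\operatorname{tr}\mathcal J_{\mathbf a}\rho\,dt\big).
\end{aligned}
$$
Its conditional expectation given the $i$th record is the filter of the $i$th detector.

### 3.2. Objective Models for Stationary Systems

Let $\varrho$ be a positive trace class operator on $\mathbb C^d\otimes\Gamma_T$. The unnormalized system state, given that the $i$th record lies in $B$, is
$$\sigma^i(B)=\operatorname{tr}_{\Gamma_T}[\varrho\,(I\otimes M^i(B))].$$

**Definition 3.2** (after Ref. [8]). An *objective model* for $\varrho$ consists of a finite measure $\mu$ on unit vectors and probability kernels $p_i$ such that
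$$\sigma^i(B)=\int p_i(B|\psi)\,\psi\psi^\dagger\,\mu(d\psi)\qquad\text{for all }i,B.$$

Equivalently, the $\sigma^i$ are the marginals of one positive matrix-valued measure $G$, which we call a *joint measure*. Given a model, take the product of the kernels. Given $G$, diagonalize its density with respect to $\operatorname{tr}G$. In particular, compatible measurements give an objective model for every $\varrho$.

**Lemma 3.3.** *Fix the measurements. If $\varrho$ has an objective model, then so does $(A\otimes I)\varrho(A\otimes I)^\dagger$ for every rectangular matrix $A$. The operators having an objective model form a set that is closed in trace norm.*

*Proof.* For the first claim use $AGA^\dagger$. For the second, trace norm convergence makes the marginals converge in total variation. Record spaces are Polish, so the marginals, and hence the joint measures, are tight. By Prokhorov's theorem a subsequence of the joint measures converges weakly. Its limit has the required marginals. ∎

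**Theorem 3.2.** *Fix $T>0$. Finitely many detectors are incompatible if and only if there is a finite-dimensional system, with $n$ monitored channels and possibly further unmonitored ones, that has a unique stationary state $\rho$ and for which $V_T\rho V_T^\dagger$ has no objective model.*

*Proof.* Compatible detectors always give a model. Conversely, suppose that every such system has one. We will verify the hypothesis of Lemma 3.2.

Take basis vectors $|0\rangle$ and $|j,r\rangle$, with $1\le j\le n$ and $1\le r\le N$. Let $H=0$, and let the monitored and unmonitored couplings be
$$L_j=\epsilon\sum_r|j,r\rangle\langle0|,\qquad L_{jr}=\sqrt{2r}\,|0\rangle\langle j,r|.$$
The master equation gives
$$\dot\rho_{jr,j'r'}=-(r+r')\rho_{jr,j'r'}+\epsilon^2\delta_{jj'}\rho_{00},\qquad \dot\rho_{0,jr}=-(r+nN\epsilon^2/2)\rho_{0,jr}.$$
The stationary state is therefore unique, and is proportional to
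$$|0\rangle\langle0|+\epsilon^2\sum_{j,r,r'}(r+r')^{-1}|j,r\rangle\langle j,r'|.$$

Apply (3) with $A=\operatorname{diag}(1,\epsilon^{-1}I)$ and let $\epsilon\to0$. The transformed $K$, $L_j$ and $L_{jr}$ converge to $-\sum_{j,r} r|j,r\rangle\langle j,r|$, $\sum_r|j,r\rangle\langle0|$ and $0$. For these limiting matrices, (2) gives
$$V_T|0\rangle=|0\rangle\otimes\Phi+\sum_{j,r}|j,r\rangle\otimes|e^{-r(T-\cdot)}\varepsilon_j\rangle,\qquad V_T|j,r\rangle=e^{-rT}|j,r\rangle\otimes\Phi.$$

Next apply the map $|0\rangle\mapsto|0\rangle$, $|j,r\rangle\mapsto c_r|j\rangle$, with real $c_r$, and put $g(x)=\sum_rc_re^{-rx}$. By Lemma 3.3, the following operator has an objective model:
$$\Psi\Psi^\dagger+\Big(\int_T^\infty g^2\Big)\sum_{j\ge1}|j\rangle\langle j|\otimes\Phi\Phi^\dagger,\qquad \Psi=|0\rangle\otimes\Phi+\sum_{j\ge1}|j\rangle\otimes|g(T-\cdot)\varepsilon_j\rangle.$$

As $N$ and $c_r$ vary, the functions $g$ are dense in real $L^2(\mathbb R_+)$. This follows from the Weierstrass theorem after substituting $v=e^{-x}$. Let $g\to\delta^{-1/2}1_{[T-\delta,T]}$. Then the vector $\sum_{j=0}^n|j\rangle\otimes\phi_j^\delta$ has an objective model for every $\delta\le T$. Its measures $\sigma^i$ are the transposes of the compressions in Lemma 3.2. That lemma and Theorem 3.1 show that the detectors are compatible. ∎

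### 3.3. Detector Dependence for an Arbitrary System

We now fix the system and let the observer choose the detectors.

**Definition 3.3.** In a *heralded test*, the system starts in a stationary state. The observer runs a fixed measurement for a time $\tau$ and announces whether a specified event of positive probability has occurred. Only then is an index $i$ chosen, and $M^i$ is run for a further time $T$. Let $\rho'$ be the system state at time $\tau$ given the event. The test has an objective model if $V_T\rho'V_T^\dagger$ has one.

An objective theory must provide such a model, as long as the later choice of $i$ cannot change the earlier announcement or its correlation with the objective state. This causal requirement is not used in the single-time tests of Refs. [8, 9, 10] or in Theorem 3.2.

The next lemma shows that counters with very different weak amplitudes cannot share a photon.

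**Lemma 3.4.** *Let $u_1,\dots,u_r:[0,1]\to\mathbb C^n$ be bounded, with $\varphi=\sum_\alpha\|u_\alpha\|^2\le1$. For orthonormal vectors $|1\rangle,\dots,|r\rangle,|*\rangle$, put*
$$
\varrho=\sum_\alpha\Psi_\alpha\Psi_\alpha^\dagger+(1-\varphi)|*\rangle\langle*|\otimes\Phi\Phi^\dagger,\qquad \Psi_\alpha=|\alpha\rangle\otimes\Phi+|*\rangle\otimes|u_\alpha\rangle. \tag{5}
$$
*Take $k$ counters with efficiencies $\eta_i$ and amplitudes $\beta_i=s^i$ for $i<k$, and $\beta_k=0$. Let $B_i$ be the event that record $i$ has exactly one count, and let $B=\bigcup_iB_i$. Then, uniformly over joint measures $G$, as $s\downarrow0$,*
$$\sum_\alpha G_{\alpha\alpha}(B)=O(s^2),\qquad G_{**}(B)\ge\varphi\sum_i\eta_i-O(s^2).$$

*Proof.* On $B_i$, let $x=(t,j)$ be the time and channel of the count. Regard $u_\alpha$ as a scalar function of $x$, and put $\mu_\alpha=\int u_\alpha\,dx$. For the coherent amplitude $zu_\alpha$, the density of (4) on $B_i$ is
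$$\eta_ie^{-n\eta_i\beta_i^2}\,\big|(\beta_i+zu_\alpha(x))e^{-\eta_i\beta_i\mu_\alpha z}\big|^2\,e^{(1-\eta_i)\|u_\alpha\|^2|z|^2}.$$
Keep the terms of degree at most one in each of $z$ and $\bar z$. For $w=\sum_\alpha\bar a_\alpha|\alpha\rangle+\bar b|*\rangle$, it follows that $w^\dagger\sigma^iw$ has density
$$
\eta_ie^{-n\eta_i\beta_i^2}\Big\{\sum_\alpha\big|\beta_ia_\alpha+(u_\alpha(x)-\eta_i\beta_i^2\mu_\alpha)b\big|^2+(1-\eta_i\varphi)\beta_i^2|b|^2\Big\}. \tag{6}
$$
Consequently $G_{\alpha\alpha}(B_i)\le n\beta_i^2$ and $G_{**}(B_i)=\eta_i\varphi+O(\beta_i^2)$. This proves the first estimate.

For $i<k$, define on $B_i$ the vectors
$$v_i=\beta_i^{-1}\sum_\alpha\overline{u_\alpha(x)}\,|\alpha\rangle,\qquad w_i=|*\rangle-v_i.$$
They depend only on record $i$. By (6), $\int_{B_i}w_i^\dagger\,dG\,w_i=O(\beta_i^2)$. For $i<l$ we therefore have
$$
\begin{aligned}
G_{**}(B_i\cap B_l)&\le2\int_{B_i}w_i^\dagger\,dG\,w_i+2\int_{B_i\cap B_l}v_i^\dagger\,dG\,v_i\\
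&\le O(\beta_i^2)+O(\beta_i^{-2})\sum_\alpha G_{\alpha\alpha}(B_l)\\
&=O(\beta_i^2+\beta_l^2/\beta_i^2)=O(s^2).
\end{aligned}
$$
The inequality $G_{**}(B)\ge\sum_iG_{**}(B_i)-\sum_{i<l}G_{**}(B_i\cap B_l)$ completes the proof. ∎

We next show that one count, followed by a short wait, produces a state that can be filtered arbitrarily close to the form (5). Let $W_T:\Gamma_T\to\Gamma_1$ be the unitary induced by $u\mapsto\sqrt T\,u(T\cdot)$. By (4), it turns a counter with amplitude $\beta/\sqrt T$ into one with amplitude $\beta$. It leaves the gain of a homodyne detector unchanged.

**Lemma 3.5.** *Let $\rho$ be a stationary state that is not a mixture of pure stationary states. Then there are an operator $X=L_j-\lambda I$ with $X\rho X^\dagger\neq0$, and matrices $A_T$, such that*
$$(A_T\otimes W_T)\,V_T\,X\rho X^\dagger\,V_T^\dagger\,(A_T\otimes W_T)^\dagger$$
*converges in trace norm, as $T\to0$, to an operator (5) with $\varphi=1$ and $u_\alpha(t)=t^pc_\alpha$. Here $p\ge0$ is an integer and $c_\alpha\in\mathbb C^n$.*

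*Proof.* Call a subspace invariant if it is preserved by $K$ and all $L_j$.

*Step 1: decomposition.* This step is standard [19]. For $\chi\in\ker\rho$, the equation $\chi^\dagger(\mathcal L\rho)\chi=0$ gives $\chi^\dagger L_j\rho=0$. Then $\chi^\dagger\mathcal L\rho=0$ gives $\chi^\dagger K\rho=0$. So the support of $\rho$ is invariant. Restricting to it preserves the identity $K+K^\dagger+\sum_jL_j^\dagger L_j=0$, and we may assume that $\rho$ is invertible.

Let $P$ project onto the orthogonal complement of an invariant subspace. Then $PK=PKP$ and $PL_j=PL_jP$, so
$$0=\operatorname{tr}(P\mathcal L\rho)=-\sum_j\operatorname{tr}\big(\rho\,PL_j^\dagger(I-P)L_jP\big).$$
Hence $P$ commutes with every $L_j$, and so with $K+K^\dagger$. Since $PK(I-P)=0$, it also commutes with $K$. The space is thus an orthogonal sum of minimal invariant subspaces.

Suppose that all the summands are lines, on which $K$ and $\mathbf L$ have eigenvalues $\omega_a$ and $l_a\in\mathbb C^n$. Stationarity reads
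$$(\omega_a+\bar\omega_b+l_b^\dagger l_a)\rho_{ab}=0.$$
The real part of the bracket is $-\frac12|l_a-l_b|^2$. Therefore $\rho_{ab}\ne0$ forces $l_a=l_b$, and then $\omega_a=\omega_b$. This makes $\rho$ a mixture of common eigenvectors of $K$ and $\mathbf L$. Such vectors are stationary, contrary to the hypothesis. So some summand $\mathsf V$ has dimension at least two.

*Step 2: the operators $L_j(t)$ act irreducibly on $\mathsf V$.* Let $\mathfrak B$ be the unital algebra they generate on $\mathsf V$, with $t\in\mathbb R$. Conjugation by $e^{Kt}$ preserves $\mathfrak B$. If $\mathsf W$ is a simple $\mathfrak B$-submodule of $\mathsf V$, then so is each $e^{Kt}\mathsf W$. The sum of these subspaces is invariant, so it equals $\mathsf V$. Thus $\mathfrak B$ has a faithful semisimple module, and is a direct sum of matrix algebras.

Every derivation of such an algebra is inner. Applied to $[K,\cdot\,]$, this gives $K_1\in\mathfrak B$ such that $K-K_1$ commutes with $\mathfrak B$. In particular $K-K_1$ commutes with $K_1$, hence with $K$, and with every $L_j$. By Schur's lemma it is a scalar. So $K\in\mathfrak B$, and $\mathfrak B$ acts irreducibly.

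It follows that some $L_j$ is not scalar on $\mathsf V$. Let $\lambda$ be one of its eigenvalues on $\mathsf V$, let $X=L_j-\lambda I$, and let $\mathsf E$ be the range of $X\rho X^\dagger$. Then $\mathsf E\cap\mathsf V=X\mathsf V$ is a nonzero proper subspace of $\mathsf V$. Hence $\mathsf E$ is not preserved by all the $L_l(t)$.

*Step 3: the limit.* Let $\Pi$ project onto $\mathsf E^\perp$. The analytic functions $\Pi L_l(t)(I-\Pi)$ do not all vanish identically. Let $p$ be their least order of vanishing at $t=0$.

Write $X\rho X^\dagger=\sum_{\alpha=1}^r\xi_\alpha\xi_\alpha^\dagger$, where the $\xi_\alpha$ form a basis of $\mathsf E$. Choose $\zeta_\alpha$ with $\zeta_\alpha^\dagger\xi_{\alpha'}=\delta_{\alpha\alpha'}$. By the definition of $p$, there is $\chi\in\mathsf E^\perp$ such that
$$\chi^\dagger L_l(t)\xi_\alpha=(c_\alpha)_l\,t^p+O(t^{p+1}),$$
with the $c_\alpha$ not all zero. Scale $\chi$ so that $\sum_\alpha|c_\alpha|^2=2p+1$, and define
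$$A_T=\Big(\sum_\alpha|\alpha\rangle\zeta_\alpha^\dagger+T^{-p-1/2}|*\rangle\chi^\dagger\Big)e^{-KT}.$$

By (2), the $|\alpha'\rangle$ component of $(A_T\otimes W_T)V_T\xi_\alpha$ is $\delta_{\alpha\alpha'}\Phi+O(\sqrt T)$. The $|*\rangle$ component has no vacuum part. Its one-photon wave function is $t^pc_\alpha+O(T)$.

For the remaining terms, insert $I=\Pi+(I-\Pi)$ between the factors and split according to the first exit from $\mathsf E$. For $T\le1$ this gives
$$\|\Pi L_{j_q}(t_q)\cdots L_{j_1}(t_1)(I-\Pi)\|\le q\,c^qT^p$$
with a constant $c$. The parts of the $|*\rangle$ component with $q\ge2$ photons thus have squared norm at most a constant times
$$T^{-1}\sum_{q\ge2}q^2c^{2q}(nT)^q/q!=O(T).$$
Hence $(A_T\otimes W_T)V_T\xi_\alpha\to\Psi_\alpha$ for each $\alpha$. ∎

**Theorem 3.3.** *Let $\rho$ be a stationary state of a finite-dimensional system whose output channels are all accessible. Let $\eta_0,\eta_1,\dots,\eta_k\in(0,1]$.*

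*(a) Suppose that $\rho$ is a mixture of pure stationary states, or that $\sum_{i=1}^k\eta_i\le1$. Then every heralded test with measurements of efficiencies $\eta_1,\dots,\eta_k$ has an objective model.*

*(b) In all other cases, some heralded test has no objective model. Its herald is one count of a displaced counter of efficiency $\eta_0$ on one channel. Its $k$ measurements are counters with efficiencies $\eta_1,\dots,\eta_k$ and suitable constant amplitudes.*

*Proof.* (a) By Step 1 above, a pure stationary state $\psi$ is a common eigenvector of $K$ and $\mathbf L$. By (2), $V_T\psi$ is then a product of $\psi$ and a field vector. If $\rho$ is a mixture of such states, heralding changes only their weights, and they form an objective model. If $\sum_{i=1}^k\eta_i\le1$, a beam splitter network makes the $k$ measurements simultaneously, as observed in Ref. [8].

(b) Take the limit $\varrho$ from Lemma 3.5. Any joint measure for it has $G_{**}(B)\le1$. By Lemma 3.4, we can fix $s>0$ so small that $\varrho$ has no objective model for the counters $(\eta_i,\beta_i)$. By Lemma 3.3, we can then fix $T$ so small that $V_TX\rho X^\dagger V_T^\dagger$ has none for the counters $(\eta_i,\beta_i/\sqrt T)$.

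Herald with the counter on channel $j$ whose rate is $\eta_0|u_j-\lambda|^2$, and put $\mathcal J\rho=\eta_0X\rho X^\dagger$. Given exactly one count in $[0,\tau]$, the unnormalized system state is [18]
$$\int_0^\tau e^{(\tau-t)(\mathcal L-\mathcal J)}\,\mathcal J\,e^{t(\mathcal L-\mathcal J)}\rho\,dt=\tau\eta_0X\rho X^\dagger+O(\tau^2).$$
For small $\tau>0$ this event has positive probability. By Lemma 3.3, the test has no objective model for all sufficiently small $\tau$. ∎

## 4. Application to Homodyne Detection and Photon Counting on One Channel

### 4.1. Exact Efficiency Thresholds

Let $n=1$. Consider finitely many homodyne detectors with efficiencies $\nu_l$ and phases $\theta_l$, so that $F^l=\sqrt{\nu_l}\,e^{\mathrm i\theta_l}$. Define
$$h=\min_{w\in\mathbb C}\max_l\big(\nu_l+|w-\nu_le^{2\mathrm i\theta_l}|\big),$$
with $h=0$ if there are none. One homodyne detector gives $h=\nu_1$, and two orthogonal quadratures give $h=\nu_1+\nu_2$. The geometry behind this expression appears in Ref. [10].

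**Lemma 4.1.** *There is an admissible $C$ with $\begin{pmatrix}C&F\\F^\dagger&x\end{pmatrix}\ge0$ if and only if $x\ge h$.*

*Proof.* Put $f_l=(\operatorname{Re}F^l,\operatorname{Im}F^l)^\top$. A real symmetric $2\times2$ matrix $J$ is positive exactly when $|J_{11}-J_{22}+2\mathrm iJ_{12}|\le\operatorname{tr}J$. Hence $h$ is the least trace of a real $J$ with $J\ge f_lf_l^\top$ for all $l$.

Given $C$, the proof of Theorem 3.1 gives $F^l=R_lF_0$, with real unit rows $R_l$ and $|F_0|^2\le x$. Let $S=(\operatorname{Re}F_0,\operatorname{Im}F_0)$. Then $J=S^\top S$ dominates every $f_lf_l^\top$ and has trace at most $x$.

Conversely, given such a $J$, write $f_l=J^{1/2}g_l$ with $g_l$ real and $|g_l|\le1$. Form the Gram matrix of the $g_l$ and $J^{1/2}(1,\mathrm i)^\top$. Raising its diagonal entries to $1,\dots,1,x$ gives the required matrix. ∎

**Theorem 4.1.** *Add to these homodyne detectors $k\ge0$ counters without dark counts, with efficiencies $\eta_i>0$. Put $\Theta=h+\sum_i\eta_i$.*

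*(a) If the counter amplitudes are pairwise distinct, the family is compatible if and only if $\Theta\le1$.*

*(b) Let $\Theta>1$. Take any finite-dimensional one-channel system and any stationary state that is not a mixture of pure stationary states. For suitable counter amplitudes, some heralded test with this family has no objective model.*

*(c) Consider resonance fluorescence, $H=\frac\Omega2\sigma_x$ and $L=\sqrt\gamma\,\sigma_-$, with stationary state $\rho$. Fix $\gamma$ and $T$ with $(1-e^{-\gamma T})\Theta>1$. There are counter amplitudes such that, for all sufficiently small $\Omega>0$, the state $V_T\rho V_T^\dagger$ has no objective model. No herald is used.*

*In (b) and (c), if $k\ge1$, one of the counters can have amplitude zero.*

*Proof.* (a) The counters' matrices $Q^i$ have rank one and distinct ranges. A positive matrix below two of them vanishes. So (1) allows no coincidences, and $\sum_{\mathbf a}\underline Q_{\mathbf a}=\sum_i\eta_i$. Now apply Lemma 4.1 and Theorem 3.1.

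For (b) and (c), we first consider (5) with $r=1$ and a real function $u$. We claim that, if $\varphi\Theta>1$, this operator has no objective model for small $s$.

Suppose instead that joint measures exist along a sequence $s\to0$. Their total mass is $I$. Transpose them, label the vectors $|1\rangle,|*\rangle$ by $0,1$, and put $y^l=\varphi^{-1/2}\int u\,dY^l$. Under $P_{zu}$, this variable is normal with mean $2\sqrt\varphi\operatorname{Re}(F^lz)$ and variance one. Comparing coefficients in (4) verifies the moment conditions of Lemma 3.1, with $\sqrt\varphi F$ in place of $F$.

By Lemma 3.4, $G_{00}(B)\to0$, and along a subsequence $\underline G(B)\to Z\ge\varphi\sum_i\eta_i$. Lemmas 3.1 and 4.1 then give $\varphi h\le1-Z$. Thus $\varphi\Theta\le1$, which proves the claim.

(b) In Lemma 3.5 the $c_\alpha$ are now scalars. Compress the limit to the span of $\sum_\alpha\bar c_\alpha|\alpha\rangle$ and $|*\rangle$. The result is (5) with $r=1$, $u(t)=\sqrt{2p+1}\,t^p$ and $\varphi=1$. The claim applies, and we conclude as in Theorem 3.3(b).

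(c) Choose the unit of time so that $T=1$, and put $\epsilon=\Omega/\gamma$. In terms of the ground and excited states, define
$$v_0=|{\downarrow}\rangle-\mathrm i\epsilon|{\uparrow}\rangle,\qquad v_1=\epsilon^2|{\uparrow}\rangle.$$
Direct calculation gives
$$
\begin{aligned}
Kv_0&=-\tfrac\gamma2(\epsilon^2v_0+\mathrm i\epsilon v_1),& Kv_1&=-\tfrac\gamma2\big(\mathrm i\epsilon^3v_0+(1-\epsilon^2)v_1\big),\\
Lv_0&=\sqrt\gamma\,(-\mathrm i\epsilon v_0+v_1),& Lv_1&=\sqrt\gamma\,(\epsilon^2v_0+\mathrm i\epsilon v_1),
\end{aligned}
$$
and
$$(1+2\epsilon^2)\rho=v_0v_0^\dagger+(\epsilon v_0+\mathrm iv_1)(\epsilon v_0+\mathrm iv_1)^\dagger.$$

Let $Av_0=|1\rangle$ and $Av_1=|*\rangle$. As $\epsilon\to0$,
$$AKA^{-1}\to-\tfrac\gamma2|*\rangle\langle*|,\qquad ALA^{-1}\to\sqrt\gamma\,|*\rangle\langle1|,\qquad A\rho A^\dagger\to I.$$
By (2) and (3), the transformed joint state converges in trace norm to (5), with
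$$r=1,\qquad u(t)=\sqrt\gamma\,e^{-\gamma(1-t)/2},\qquad\varphi=1-e^{-\gamma}.$$
Fix $s$ using the claim, and apply Lemma 3.3. ∎

**Example 4.1.** Dark counts can make it advantageous to share a counter. Take two detectors with rates $\eta_i|z+\beta_i|^2+\kappa_i$, and suppose that $c=\eta_1+\eta_2-1>0$. Condition (1) asks for a coincidence rate $c|z+w|^2$ lying below both rates. Minimizing over $z$ turns this into $|w-\beta_i|^2\le\kappa_i(1/c-1/\eta_i)$ for $i=1,2$. The detectors are therefore compatible exactly when
$$|\beta_1-\beta_2|\le\sum_{i=1}^2\sqrt{\kappa_i\,(1/c-1/\eta_i)}.$$

### 4.2. Comparison with Results in Refs. [1, 7, 8, 9, 10]

The beam splitter of Ref. [1], with reflectivity $r^2$, gives a counter of efficiency $r^2$ and a homodyne detector of efficiency $1-r^2$. By Theorem 4.1(a), no joint measurement can increase one of these without decreasing the other.

For the atom of Ref. [8], Theorem 4.1(c) lowers the thresholds of 58% (counting and homodyne) and 73% (two homodynes) to the optimal value $1/2$, in the limit of weak driving. With $k$ counters the threshold is $1/k$. Three nonadaptive counters thus go below the 37% of Ref. [9], and the 50% barrier for diffusion has no positive counterpart for jumps. Ref. [10] showed that a successful diffusive test requires the absence of a common fine-graining. Theorems 3.1 and 3.2 show that this condition is also sufficient, for a suitable stationary system, and extend it to jumps. These earlier works also sought violations large enough to observe. Our results concern thresholds only.

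Finally, consider the single-mode on-off detectors of Ref. [7], with distinct displacements $r\mu_1,\dots,r\mu_k$, placed after a channel of transmissivity $\eta$. On the coherent state $z$, their no-click probabilities are $\exp(-|\sqrt\eta\,z-r\mu_i|^2)$. These are exactly the variables $a_i$ in the proof of Lemma 3.2, for counters with amplitudes $-\mu_i/\sqrt\eta$ and $\delta=r^2$. That proof uses no other counting data. By Theorem 4.1(a), whenever $\eta>1/k$, the detectors are incompatible for all sufficiently small $r>0$. Taking the $\mu_i$ to be the $k$th roots of unity and $\eta=1/(k-1)$ proves the conjecture of Ref. [7]. The bound $1/k$ is optimal.

## 5. Conclusions

For finitely many diffusive and Poissonian detectors with constant coefficients, one linear matrix inequality decides whether a joint measurement exists. When it does, linear optics realizes it. When it does not, some stationary system has filters with no common objective explanation. For a fixed finite-dimensional system with accessible outputs, heralded tests with $k$ detectors have the threshold $\sum_i\eta_i=1$, unless the stationary state is a mixture of pure stationary states.

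We have not estimated the size of the violations, and our constructions use rare events or weak excitation. We also have not determined the threshold without a herald for a fixed system, such as resonance fluorescence at a given drive, or the compatibility of detectors that use feedback.
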